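# Closing the Train–Test Gap without Smoothness: Near-Optimal Federated Rates for Convex Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**—A federated server often owns training data whose distribution differs from the test distribution at its clients, and every look at the test loss costs a communication round. We determine, up to a factor $\log S$, how small the excess test loss can be after $S$ rounds when the losses are convex and Lipschitz but have no smoothness constant. In our model, the test distribution is an unknown reweighting of the training pool within Kullback–Leibler (KL) divergence $K$, where $1\le K\le S$. Each round returns an exact value and subgradient, and server computation is free.

On the unit $\ell_r$ ball, $2\le r\le\infty$, the best dimension-free error is $K/S^{1+1/r}$ for differentiable losses and $K^{1-1/r}/S$ for losses with kinks. Without the pool it is $S^{-1/r}$. For finite $r$, differentiability alone therefore changes the exponent, which does not happen in the classical black-box model. The separation becomes exponential when the test distribution mixes at most $k$ of $N$ sources. Differentiable convex losses can then be minimized exactly in $O(k\log(eN/k))$ rounds, whereas kinks can force $\Omega(N)$ rounds even for $k=1$.

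## I. Introduction

### A. Background

In federated edge learning, a model is rarely trained on the distribution on which it is tested, and each exchange with the devices holding the test data costs energy and delay. Du et al. [1] proposed to measure this mismatch by an information-theoretic "generalization statement," to place it in the convergence bound, and to schedule clients accordingly.

Their program raises a basic question: if the training and test distributions are $K$ nats apart, how fast can the test loss be minimized? We answer it for convex Lipschitz losses, which include hinge, absolute and logistic losses with bounded features.

### B. Related Works

The bound in [1] requires Lipschitz gradients, and its mismatch term does not vanish as rounds accumulate. It starts by bounding the train–test gradient gap by a multiple of the training gradient. We do not use that estimate, because no finite multiple is valid at every model. For example, with equal training weights on $(w-1)^2$ and $(w+1)^2$ and unequal test weights, only the training gradient vanishes at $w=0$.

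Without side information, the optimal dimension-free error on the $\ell_r$ ball is of order $S^{-1/r}$, and differentiability without a quantitative bound does not improve it [2], [3]. A fixed proxy loss helps when its difference from the target has a small smoothness constant [4]–[7]. Those results replace the smoothness constant by a dissimilarity constant while retaining the usual dependence on $S$.

Another line of work learns the weights of the proxy. The closest to ours is Ullman's extension [8] of private multiplicative weights [9] to convex minimization. It bounds the number of weight updates by order $(\log N)/\epsilon^2$ at accuracy $\epsilon$. Liu et al. [10] initialize such weights from public data. Jambulapati et al. [11] recover preconditioners from a known dictionary of matrices, which corresponds to quadratic sources. Faw et al. [12] search over training mixtures under smoothness and strong convexity. To our knowledge, these works do not give the rates below.

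We borrow information projection [13], dual averaging [14], optimistic prediction [15], and the comparison of Bregman divergences used in relative smoothness [16]. One lower bound adapts the chain and smoothing constructions of [2], [3], [17]. Our exact algorithm adapts the majority-vote argument of query learning [18].

### C. Motivations and Contributions

A budget of $K$ nats allows about $K/S$ nats of surprise per round. Pinsker's inequality turns this into a gradient prediction error of order $\sqrt{K/S}$, which suggests gaining that factor over the classical rate. Among the cases in Table I, this guess is right only for Euclidean losses with kinks. Our contributions are the following.

- **Generalization analysis:** We show that convexity makes the harmful part of the train–test gradient gap *quadratic* in the Hellinger movement of the training weights. No smoothness is needed.
- **Convergence in every norm:** We give an algorithm that exploits this fact on any compact convex model set. It also tolerates a convex part of the test loss that the pool does not represent.
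- **Near-optimality:** On $\ell_r$ balls of large dimension, we match its rates up to a factor $\log S$, against all randomized schemes that use the same feedback.
- **Exact solution:** If only $k$ sources are relevant and all are differentiable, an exact stationary point can be found in $O(k\log(eN/k))$ rounds, even without convexity.

**Table I.** Dimension-free error for 1-Lipschitz convex losses on a unit ball, for $1\le K\le S$, up to constants and a factor $\log S$.

| Norm | No pool | Pool, kinks allowed | Pool, differentiable |
|---|---|---|---|
| $\ell_2$ | $S^{-1/2}$ | $\sqrt K/S$ | $K/S^{3/2}$ |
| $\ell_r$, $2<r<\infty$ | $S^{-1/r}$ | $K^{1-1/r}/S$ | $K/S^{1+1/r}$ |
| $\ell_\infty$ | $1$ | $K/S$ | $K/S$ |

Section II gives the model and the algorithm, and Section III analyzes its convergence. Section IV treats optimality and exact solution, and Section V concludes. Proofs are in the appendices. Logarithms are natural, and $c,C$ denote positive absolute constants.

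## II. System Model

### A. Training Pool and Test Loss

Let $\|\cdot\|$ be a norm on $\mathbb R^M$ with dual norm $\|\cdot\|_*$. Models lie in a compact convex set $\mathcal W$ of diameter $D>0$.

The server knows a pool of $N$ sources, which may be examples, classes or training clients. Source $n$ has a loss $\ell_n:\mathbb R^M\to\mathbb R$, a fixed subgradient rule $g_n(x)\in\partial\ell_n(x)$, and a training probability $p_n$. For a probability vector $u$, write
$$\mathcal L_u=\sum_n u_n\ell_n,\qquad g_u=\sum_n u_ng_n .$$

The test loss and its subgradient rule are
$$F=\mathcal L_q+\varrho,\qquad g=g_q+g_\varrho, \tag{1}$$
where $g_\varrho(x)\in\partial\varrho(x)$. The test weights $q$ and the residual $\varrho$ are unknown. The residual accounts for test data outside the pool, and $\varrho=0$ is the case of pure reweighting.

### B. Communication Model

In one round, the server broadcasts a query $x\in\mathbb R^M$ and receives the exact aggregates $F(x)$ and $g(x)$. After $S$ rounds it outputs $\hat w\in\mathcal W$, whose error is $F(\hat w)-\min_{\mathcal W}F$.

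We count only rounds. Server computations are taken to be exact, and we make no claim about running time or finite precision.

### C. Reweighted Training

Define the linearization error
$$B_n(x',x)=\ell_n(x')-\ell_n(x)-\langle g_n(x),x'-x\rangle,$$
and define $B(x',x)$ likewise from $F$ and $g$. Let $\delta$ bound the Lipschitz constant of $\varrho$. A probability vector $u$ is *consistent* if, for all points $x,x'$ queried so far,
$$\|g(x)-g_u(x)\|_*\le\delta,\qquad \sum_n u_nB_n(x',x)\le B(x',x). \tag{2}$$

The *current weights* are the consistent vector that minimizes $\mathrm{KL}(u\|p)$. We measure their movement by the Hellinger distance
$$\mathsf h(u,v)=\|\sqrt u-\sqrt v\|_2\le\sqrt2.$$

The algorithm uses a convex regularizer $\Omega$ and a radius $\zeta\ge0$, both specified in Theorem 1. Put $T=\lfloor(S-1)/2\rfloor$ and $\alpha_t=t+3$. The tangent plane observed at $x_t$ is
$$\lambda_t(w)=F(x_t)+\langle g(x_t),w-x_t\rangle.$$

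**Algorithm 1.** Query any $x_0\in\mathcal W$, and set $m_0=\lambda_0$ and $\Lambda_0=\Omega$. For $t=1,\dots,T$, perform the following step.

1. Let $a_t$ be the current weights. Compute
$$w_t\in\arg\min_{\mathcal W}\ \big[\Lambda_{t-1}+\alpha_t(\mathcal L_{a_t}+m_{t-1})\big]. \tag{3}$$
Choose $y_t\in\partial\mathcal L_{a_t}(w_t)$ such that $w_t$ remains a minimizer when $\mathcal L_{a_t}$ is replaced by $\langle y_t,\cdot\rangle$.
2. In *differentiable mode*, set $x_t=w_t$. In *general mode*, draw $x_t$ from a finitely supported law satisfying
$$\|x_t-w_t\|\le\zeta,\qquad \|\mathbb E\,g_{a_t}(x_t)-y_t\|_*\le G\zeta/D, \tag{4}$$
where $G$ bounds the Lipschitz constants of the sources.
3. Query $w_t$ and $x_t$, using one round if they coincide. Let $b_t$ be the new current weights.
4. In differentiable mode, if $\mathsf h(a_t,b_t)^2>K/T$, restart step $t$. Keep the feedback in (2).
5. Set $\nu_t(w)=\langle y_t-g_{a_t}(x_t),w-w_t\rangle$ and update
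$$m_t=\tfrac12(m_{t-1}+\lambda_t),\qquad \Lambda_t=\Lambda_{t-1}+\alpha_t\nu_t+\tfrac12\alpha_tm_t . \tag{5}$$

Output the $w_t$ with the smallest test loss.

From now on, quantities indexed by $t$ refer to the completed attempt at step $t$.

## III. Convergence Analysis

### A. Assumptions

**Assumption 1 (Convex Lipschitz losses).** Each $\ell_n$ is convex and $G$-Lipschitz on $\mathbb R^M$. The residual is convex and $\delta$-Lipschitz. The constants $G>0$ and $0\le\delta\le G$ are known.

**Assumption 2 (Bounded mismatch).** We have $\mathrm{KL}(q\|p)\le K$ for a known $K$, with $1\le K\le S$ and $S\ge5$.

**Assumption 3 (Geometry).** For each $H\in\{K,S\}$, the server knows a number $\varepsilon_H>0$ and a continuous convex function $\Omega_H:\mathcal W\to[0,H\varepsilon_H]$ such that
$$\sigma_H(w,w'):=\Omega_H(w)+\Omega_H(w')-2\Omega_H\Big(\frac{w+w'}2\Big)\ge\frac{\|w-w'\|^2}{\varepsilon_H}-\varepsilon_H . \tag{6}$$

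Assumption 3 can always be met with $\Omega_H=0$ and $\varepsilon_H=D$. For the $\ell_r$ norm and its ball of radius $R$, where $2\le r\le\infty$, it holds with
$$\varepsilon_H=2RH^{-1/r}. \tag{7}$$
For finite $r$, take $\Omega_H(w)=H\varepsilon_H\|w\|^r/R^r$. Clarkson's inequality
$$\|w\|^r+\|w'\|^r-2\big\|\tfrac{w+w'}2\big\|^r\ge2\big\|\tfrac{w-w'}2\big\|^r$$
and the bound $x^r\ge x^2-1$ for $x\geq 0$ then give (6). On these balls, $G\varepsilon_H$ is the classical error after $H$ rounds.

Since $\sigma_H\le2H\varepsilon_H$, condition (6) also implies
$$D\le\sqrt{3H}\,\varepsilon_H. \tag{8}$$

### B. Convergence Analysis Based on a Quadratic Generalization Statement

We first record the information budget and check that the algorithm is well defined.

**Lemma 1.** Under Assumptions 1 and 2, take any non-overlapping time intervals. The squared Hellinger distances between the current weights at their endpoints sum to at most $K$.

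**Lemma 2.** Under Assumption 1, the vector $y_t$ exists. For $\zeta>0$, so does a law satisfying (4).

*Proof:* See Appendix A.

Next, we bound the train–test gradient gap $e_t=g(x_t)-g_{a_t}(x_t)$. Define
$$\Delta_t=w_{t+1}-w_t,\qquad d_t=F(w_t)-m_{t-1}(w_t)\ge0,$$
$$\eta_t=\mathsf h(a_t,b_t),\qquad \kappa_t=\mathsf h(b_t,b_{t+1}).$$

**Proposition 1.** Under Assumptions 1 and 2, for $1\le t<T$,
$$|\langle e_t,\Delta_t\rangle|\le\phi_t\|\Delta_t\|+\frac{d_t+2d_{t+1}}{16}+G\zeta, \tag{9}$$
where the generalization statement is
$$\phi_t=3\delta+G(34\eta_t^2+4\eta_t\kappa_t).$$

*Proof:* See Appendix B.

**Remark 1.** The norm of $e_t$ can be of order $G\eta_t$. In contrast, the part of $\phi_t$ due to reweighting is quadratic, and by Lemma 1 it sums to at most $38GK$ over the whole run. The price is the term involving $d_t$ and $d_{t+1}$. The averaged tangent plane in (3) and (5) is designed to cancel that term.

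**Theorem 1.** Under Assumptions 1–3, Algorithm 1 uses at most $S$ rounds and has the following guarantees.

(i) Suppose every $\ell_n$ is differentiable. Use differentiable mode with $\zeta=0$ and $\Omega=3T\Gamma\,\Omega_S$, where $\Gamma=3\delta+38GK/T$. Then
$$F(\hat w)-\min_{\mathcal W}F\le C\Big(\delta+\frac{GK}S\Big)\varepsilon_S . \tag{10}$$

(ii) Without differentiability, use general mode with $\zeta=K\varepsilon_K/S$ and $\Omega=3T(3\delta\,\Omega_S+76G\,\Omega_K)$. Then
$$\mathbb EF(\hat w)-\min_{\mathcal W}F\le C\Big(\delta\,\varepsilon_S+\frac{GK}S\,\varepsilon_K\Big). \tag{11}$$

*Proof:* See Appendix C.

**Remark 2.** For $\delta=0$, both bounds equal $K/S$ times a classical rate. That rate is evaluated at horizon $S$ for differentiable losses and at horizon $K$ otherwise. The difference comes from line 4 of the algorithm. A deterministic query with a surprising answer can be retried. At a kink, the query is a random draw whose mean matters, so discarding surprising answers would bias it.

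**Remark 3.** We always have $\mathrm{KL}(q\|p)\le\log(1/\min_np_n)$. The probability of the rarest source thus enters through a logarithm, whereas the statement in [1] contains its reciprocal. If examples are $b$-bit strings, the pool can consist of all $2^b$ of them with uniform weights. Theorem 1 then applies with $K=b\le S$ and no server data, at an exponential computational cost.

## IV. Optimal Use of Communication Rounds

### A. Problem Formulation

Fix $r\in[2,\infty]$, use the $\ell_r$ norm, and let $\mathcal W$ be its ball of radius $R$. Under Assumptions 1 and 2, define
$$\mathcal E_{\rm gen}=\sup_{M,\ \text{pool},\ p}\ \ \inf_{\text{scheme}}\ \ \sup_{q,\varrho}\ \ \mathbb E\Big[F(\hat w)-\min_{\mathcal W}F\Big].$$
The infimum is over all randomized $S$-round schemes in the model of Section II-B. Define $\mathcal E_{\rm diff}$ in the same way for differentiable pools.

### B. Matching Lower Bounds

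**Theorem 2.** For $S\ge5$, $1\le K\le S$ and $0\le\delta\le G$,
$$cR\Big(\delta+\frac{GK}{S\log S}\Big)S^{-1/r}\le\mathcal E_{\rm diff}\le CR\Big(\delta+\frac{GK}{S}\Big)S^{-1/r},$$
$$cR\Big(\delta S^{-1/r}+\frac{GK^{1-1/r}}{S\log S}\Big)\le\mathcal E_{\rm gen}\le CR\Big(\delta S^{-1/r}+\frac{GK^{1-1/r}}{S}\Big).$$
The lower bounds hold in dimension polynomial in $S$. The first holds for infinitely differentiable sources.

*Proof:* See Appendix D.

**Remark 4.** The direction of the divergence matters. If only $\mathrm{KL}(p\|q)\le K$ is assumed, the error remains at least $cGRS^{-1/r}$, as shown at the end of Appendix D. The training data must cover the test data.

### C. Exact Solution with Few Relevant Sources

Client selection rests on the premise that a few sources describe the test distribution. In that case differentiability removes the dependence on accuracy altogether.

**Theorem 3.** Let $\varrho=0$, and let $q$ have at most $k$ nonzero entries, for a known $k\le N$.

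(i) Suppose the sources are differentiable, but not necessarily convex or Lipschitz, and the feedback is the value and gradient. Within $1+4k\log(2eN/k)$ rounds, a deterministic scheme finds $\hat w\in\mathcal W$ such that
$$\langle\nabla F(\hat w),w-\hat w\rangle\ge0\quad\text{for all }w\in\mathcal W.$$
If $F$ is convex, $\hat w$ is an exact minimizer.

(ii) For $N\ge2^{28}k^{11}$, there is a differentiable convex pool on which every scheme with fewer than $k$ rounds misses the minimum with probability at least $1/2$, for some $q$.

(iii) For $k=1$, there is a piecewise linear convex pool on which every scheme with at most $N/34-1$ rounds misses the minimum with probability at least $1/2$, for some $q$.

*Proof:* See Appendix E.

## V. Conclusions

For convex Lipschitz losses with exact first-order feedback, a KL-bounded mismatch between training and test weights causes no error floor. On high-dimensional $\ell_r$ balls with $r\ge2$, its cost is now determined up to one logarithm. For finite $r$, that cost depends on whether the losses are differentiable. Removing the logarithm remains open, as does extending these rates to noisy or pruned feedback.

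## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* The sets defined by (2) are closed, convex and nested. They contain $q$, because $g-g_q=g_\varrho$ and because $B-\sum_nq_nB_n$ is the nonnegative linearization error of $\varrho$. Hence the divergence of the current weights from $p$ is nondecreasing and stays in $[0,K]$.

We use the Pythagorean inequality [13]. If $u$ minimizes $\mathrm{KL}(\cdot\|p)$ over a convex set, with finite value, and $v$ belongs to that set, then
$$\mathrm{KL}(v\|p)\ge\mathrm{KL}(v\|u)+\mathrm{KL}(u\|p).$$
Apply it to the current weights $u$ and $v$ at the start and end of an interval. Since $\mathsf h(u,v)^2\le\mathrm{KL}(v\|u)$,
$$\mathsf h(u,v)^2\le\mathrm{KL}(v\|p)-\mathrm{KL}(u\|p).$$
Summing over the intervals proves the lemma. ∎

*Lemma 2.* The function $\mathcal L_{a_t}$ is convex and finite everywhere. The subdifferential sum rule applied to (3) therefore gives $y_t$.

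For (4), it suffices to show that $y_t$ lies in the closed convex hull of $\{g_{a_t}(x):\|x-w_t\|\le\zeta\}$. If it did not, some unit vector $v$ would satisfy $\langle g_{a_t}(x)-y_t,v\rangle<0$ throughout that ball. At $x=w_t+\zeta v$, this contradicts monotonicity of the subdifferential. ∎

## Appendix B: Proof of Proposition 1

For $\psi\in\mathbb R^N$, write $\|\psi\|_u=(\sum_nu_n\psi_n^2)^{1/2}$. The Cauchy–Schwarz and triangle inequalities give
$$\Big|\sum_n(u_n-v_n)\psi_n\Big|\le\mathsf h(u,v)\big(\|\psi\|_u+\|\psi\|_v\big),\qquad \|\psi\|_u\le\|\psi\|_v+\mathsf h(u,v)\|\psi\|_\infty . \tag{12}$$

Define $\lambda_{n,t}$, $m_{n,t}$ and $d_{n,t}$ from $(\ell_n,g_n)$ as $\lambda_t$, $m_t$ and $d_t$ are defined from $(F,g)$, using the same points. Both $\lambda_{n,t}$ and $m_{n,t}$ are affine minorants of $\ell_n$. Put
$$\psi_n=\langle g_n(x_t)-\nabla m_{n,t-1},\Delta_t\rangle,\qquad\text{so that}\quad\|\psi\|_\infty\le2G\|\Delta_t\| .$$

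The vector $\sum_n(b_{t,n}-a_{t,n})\nabla m_{n,t-1}$ is a convex combination of the vectors $g_{b_t}(x_j)-g_{a_t}(x_j)$ with $j<t$. By (2), its dual norm is at most $2\delta$. Also $\|g(x_t)-g_{b_t}(x_t)\|_*\le\delta$. Therefore
$$|\langle e_t,\Delta_t\rangle|\le3\delta\|\Delta_t\|+\Big|\sum_n(b_{t,n}-a_{t,n})\psi_n\Big| . \tag{13}$$

Convexity gives a second bound on $\psi_n$. This number is the increment of $\lambda_{n,t}-m_{n,t-1}$ from $w_t$ to $w_{t+1}$, and
$$|\lambda_{n,t}-m_{n,t-1}|\le(\ell_n-\lambda_{n,t})+(\ell_n-m_{n,t-1}).$$
At $w_{t+1}$ the right side equals $2d_{n,t+1}$. At $w_t$ it is at most $2G\zeta+d_{n,t}$. Hence
$$|\psi_n|\le2d_{n,t+1}+d_{n,t}+2G\zeta .$$

Each $d_{n,t}$ is a convex combination of the numbers $B_n(w_t,x_j)$ with $j<t$, and the coefficients do not depend on $n$. The vector $b_{t+1}$ is consistent with all the points involved in $d_{n,t}$ and $d_{n,t+1}$. So (2) gives
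$$\sum_nb_{t+1,n}|\psi_n|\le E:=2d_{t+1}+d_t+2G\zeta .$$
It follows that $\|\psi\|_{b_{t+1}}^2\le2G\|\Delta_t\|E$. By (12) and the arithmetic–geometric mean inequality,
$$\begin{aligned}
\Big|\sum_n(b_{t,n}-a_{t,n})\psi_n\Big|
&\le\eta_t\Big(2\|\psi\|_{b_{t+1}}+(\eta_t+2\kappa_t)\|\psi\|_\infty\Big)\\
&\le\frac E{16}+\big(32\eta_t^2+2\eta_t^2+4\eta_t\kappa_t\big)G\|\Delta_t\| .
\end{aligned}$$
Substituting in (13) proves (9). ∎

## Appendix C: Proof of Theorem 1

In differentiable mode, Lemma 1 allows fewer than $T$ restarts. In general mode, each step takes at most two rounds. Either way, at most $1+2T\le S$ rounds are used. We also have $T\ge2$, $S\le3T$, and $4\le\alpha_t\le3T$ for $1\le t\le T$.

Let $w^*$ minimize $F$ on $\mathcal W$. Adding a constant to $F$ changes neither (2) nor the minimizers in (3), so assume $F(w^*)=0$. Then $F\ge0$ on $\mathcal W$ and $m_t(w^*)\le0$. Note that $F$ is $2G$-Lipschitz.

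**A potential inequality.** Let $\sigma\ge0$ be the midpoint gap of $\Omega$, defined as in (6), and put
$$\Psi_t=\Lambda_{t-1}(w_t)+\alpha_t\big(2F(w_t)-d_t\big).$$
The function
$$Q(w)=\Lambda_{t-1}(w)+\alpha_t\big(\langle y_t,w-w_t\rangle+m_{t-1}(w)\big)$$
is $\Omega$ plus an affine function, and it is minimized at $w_t$. Comparing with its value at the midpoint gives $Q(w)\ge Q(w_t)+\sigma(w,w_t)$.

Next, observe that
$$\langle y_t,w-w_t\rangle=\nu_t(w)+\lambda_t(w)-\lambda_t(w_t)-\langle e_t,w-w_t\rangle$$
and $\lambda_t(w_t)\ge F(w_t)-4G\zeta$. Together with (5), these give, for all $w\in\mathcal W$,
$$\Lambda_t(w)+\tfrac32\alpha_tm_t(w)\ge\Psi_t+\sigma(w,w_t)+\alpha_t\langle e_t,w-w_t\rangle-4\alpha_tG\zeta . \tag{14}$$

Take $w=w_{t+1}$ and use $m_t(w_{t+1})=F(w_{t+1})-d_{t+1}$. This yields
$$\begin{aligned}\Psi_{t+1}-\Psi_t\ge{}&\Big(\frac{\alpha_t}2+2\Big)F(w_{t+1})+\Big(\frac{\alpha_t}2-1\Big)d_{t+1}\\&+\sigma(w_{t+1},w_t)+\alpha_t\langle e_t,\Delta_t\rangle-4\alpha_tG\zeta .\end{aligned} \tag{15}$$

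Sum (15) over $1\le t<T$ and apply Proposition 1. The total coefficient of each $d_{t+1}$ is nonnegative, because
$$\frac{\alpha_t}2-1\ge\frac{\alpha_t}4\ge\frac{\alpha_t}8+\frac{\alpha_{t+1}}{16}.$$
The only uncancelled term of this kind is $\alpha_1d_1/16$. It is at most $GD$, since $d_1\le4GD$.

At the start, $\Psi_1\ge-16GD$. At the end, (14) with $t=T$ and $w=w^*$ gives
$$\Psi_T\le\Omega(w^*)+\sum_{t\le T}\alpha_t\nu_t(w^*)+3TD\|e_T\|_*+4\alpha_TG\zeta .$$
Finally, $\sum_{t<T}\alpha_t/2\ge T^2/4$. Combining these estimates,
$$\frac{T^2}4F(\hat w)\le\Omega(w^*)+Z+\sum_{t\le T}\alpha_t\nu_t(w^*)+17GD+3TD\|e_T\|_*+15T^2G\zeta, \tag{16}$$
where
$$Z=\sum_{t<T}\big[3T\phi_t\|\Delta_t\|-\sigma(w_{t+1},w_t)\big].$$

**Part (i).** Here $\zeta=0$, and differentiability gives $\nu_t=0$. Line 4 of the algorithm ensures $\eta_t^2\le K/T$, and Lemma 1 gives $\sum_t\kappa_t^2\le K$. Hence
$$\Big(\sum_{t<T}\phi_t^2\Big)^{1/2}\le\sqrt T\Big(3\delta+\frac{34GK}T\Big)+\frac{4GK}{\sqrt T}=\sqrt T\,\Gamma .$$
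Using (6) and maximizing each summand over $\|\Delta_t\|$,
$$Z\le3T\varepsilon_S\sum_{t<T}\Big(\frac{\phi_t^2}{4\Gamma}+\Gamma\Big)\le4T^2\Gamma\varepsilon_S .$$
Also $\Omega(w^*)\le9T^2\Gamma\varepsilon_S$.

By (12), $\|a_T-b_T\|_1\le2\eta_T$, so $\|e_T\|_*\le\delta+2G\sqrt{K/T}$. By (8), $D\le3\sqrt T\varepsilon_S$. Since $K\ge1$, the remaining terms in (16) are at most $CT^2\Gamma\varepsilon_S$. This proves (10).

**Part (ii).** Write $\phi_t=3\delta+G\chi_t$. Since $\mathsf h^2\le2$, we have $\chi_t\le76$. Lemma 1 and Cauchy–Schwarz give $\sum_t\chi_t\le38K$.

Condition (6) implies
$$\|\Delta_t\|\le\sigma_H(w_{t+1},w_t)+\tfrac54\varepsilon_H.$$
Use $H=S$ for the term $3\delta$ and $H=K$ for the term $G\chi_t$. The midpoint gaps are nonnegative and are absorbed by $\sigma=3T(3\delta\sigma_S+76G\sigma_K)$. Therefore
$$Z\le\tfrac{15}4T\big(3T\delta\varepsilon_S+38GK\varepsilon_K\big).$$
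The term $\Omega(w^*)$ obeys the same bound up to a constant.

Since $\|e_T\|_*\le3G$ and $D\le\sqrt{3K}\varepsilon_K$, the terms of (16) that contain $D$ are at most $CTGK\varepsilon_K$. No step is restarted and $w^*$ is fixed, so (4) gives $\mathbb E\nu_t(w^*)\le G\zeta$. Taking expectations in (16) proves (11). ∎

## Appendix D: Proof of Theorem 2

The upper bounds follow from Theorem 1 and (7). For the lower bounds, we build two pools on the unit $\ell_r$ ball, each with a random $q$. By conditioning on its random seed, we may assume the scheme is deterministic. We treat its output as one additional query. Both lemmas below hold for every integer $S\ge0$.

**Lemma 3.** Let $k,b\ge1$ be integers with $L=kb\ge S+1$. There is a pool of at most $k(2^{14}L^5)^{b+1}$ infinitely differentiable, convex, 4-Lipschitz sources in dimension at most $2^{14}L^6$ with the following property. For a random $q$ supported on at most $k$ sources, every $S$-round scheme has error at least $L^{-1/r}/(2k)$ with probability at least $1/2$.

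*Proof.* Put $\theta=L^{-1/r}$ and $\gamma=\theta/(4L)$. Let $P$ be a power of two in $[2^{13}L^5,2^{14}L^5]$, and let $z_1,\dots,z_P\in\{\pm1\}^P$ be the rows of a Hadamard matrix.

Split $\mathbb R^{LP}$ into $L$ blocks of size $P$. Let $v_{i,j}$ equal $P^{1/r-1}z_j$ on block $i$ and zero elsewhere. Then $\|v_{i,j}\|_*=1$. Orthogonality and Hölder's inequality give
$$\sum_j\langle v_{i,j},x\rangle^2\le\|x\|^2. \tag{17}$$

Draw $j_1,\dots,j_L$ independently and uniformly, and set $v_i=v_{i,j_i}$. Define $A_0=-\theta$ and $A_i(w)=\langle v_i,w\rangle-i\gamma$. For $l=1,\dots,k$, let
$$f_l(w)=\max\Big\{4\|w\|-6,\ \max_{(l-1)b\le i\le lb}A_i(w)-A_{(l-1)b}(w)\Big\}.$$
This function is convex and 4-Lipschitz. Convolve it with a fixed smooth probability density supported in the ball of radius $\gamma/16$. Its values change by at most $\gamma/4$.

Each smoothed function depends on $l$ and on at most $b+1$ of the indices. The pool consists of all possibilities, and $F$ is the average of the $k$ functions drawn.

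Pad the run so that the output is query $L$. In an auxiliary run, answer query $s$ with $v_i$ replaced by zero for all $i>s$. Its $s$th query $x^s$ then depends only on $j_1,\dots,j_{s-1}$. Call the run *good* if, for each $s$, either $\|x^s\|>4$ or $|\langle v_i,x^s\rangle|\le\gamma/4$ for all $i\ge s$. By (17), Markov's inequality and a union bound, the run fails to be good with probability at most
$$\frac{256L^2}{P\gamma^2}\le\frac{2^{12}L^5}P\le\frac12 .$$

In a good run, consider the ball of radius $\gamma/4$ around $x^s$. There are two cases.

- If $\|x^s\|>4$, then $\|w\|\ge3$ on this ball, and every $f_l$ equals $4\|w\|-6$.
- Otherwise, $A_s\ge A_{s+1}\ge\dots\ge A_L$ on this ball, with or without the replacement. The second entry of $f_l$ then vanishes if $(l-1)b\ge s$. For the other $l$, it depends only on $A_0,\dots,A_s$.

In both cases the auxiliary answer is the true one. By induction, the true run coincides with the auxiliary run.

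Let $w^\circ$ have blocks $-\theta P^{-1/r}z_{j_i}$. Then $\|w^\circ\|=1$ and $A_i(w^\circ)=-\theta-i\gamma$, so every $f_l(w^\circ)=0$. At the output of a good run, telescoping gives
$$\sum_lf_l(\hat w)\ge A_L(\hat w)-A_0\ge\theta-L\gamma-\gamma/4\ge\tfrac{11}{16}\theta .$$
Hence $F(\hat w)-F(w^\circ)\ge11\theta/(16k)-\gamma/2\ge\theta/(2k)$. ∎

**Lemma 4.** Let $b$ and $M$ be integers with $1\le b\le S+1$ and $M\ge34(S+1)$. There is a pool of $\binom Mb$ piecewise linear, convex, 2-Lipschitz sources on $\mathbb R^M$ with the following property. If $q$ is concentrated on a uniformly random source, every $S$-round scheme has error at least $b^{1-1/r}/(2M)$ with probability at least $1/2$.

*Proof.* For each $J\subset\{1,\dots,M\}$ of size $b$, let
$$\ell_J(w)=\max_{i\notin J}w_i-\frac1M\sum_iw_i .$$
Rank the coordinates of $w$ in decreasing order, breaking ties by index, and let $i^*$ be the first one outside $J$. The subgradient rule returns the $i^*$th unit vector minus $\mathbf 1/M$. At $w=b^{-1/r}\mathbf 1_J$, the loss is $-b^{1-1/r}/M$.

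A query can be answered by testing indices for membership in $J$, in ranked order, until $i^*$ is reached. Each query exposes at most one nonmember. So, given all earlier tests, a new index belongs to $J$ with probability at most
$$\pi=\frac b{M-S-1}\le\frac b{33(S+1)}\le\frac1{33}.$$
The expected number of members found in $S+1$ queries is therefore at most $(S+1)\pi/(1-\pi)\le b/32$. With probability at least $1/2$, at most $b/16$ members are found.

On that event, let $I$ be the set of indices ranked before $i^*$ at the output $w$, so that $|I|\le b/16$. If $I$ is empty, then $\ell_J(w)\ge0$.

Otherwise, Hölder's inequality gives $\sum_{i\in I}w_i\le|I|^{1-1/r}$. If $w_{i^*}<0$, at least $M-b\ge|I|$ coordinates have magnitude at least $|w_{i^*}|$. In all cases, then, $-w_{i^*}\le|I|^{-1/r}$. Since $1-1/r\ge1/2$,
$$-\ell_J(w)\le\frac1M\sum_{i\in I}(w_i-w_{i^*})\le\frac{2|I|^{1-1/r}}M\le\frac{b^{1-1/r}}{2M}.$$
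Comparing with the loss at $b^{-1/r}\mathbf 1_J$ proves the lemma. ∎

**Completion of the proof.** Set $b=\lceil K\rceil$. In Lemma 3 take $k=\lceil(S+1)/b\rceil$, so that $L\le3S$ and $1/k\ge K/(3S)$. In Lemma 4 take $M=34(S+1)$. The expected errors are at least $cK/S^{1+1/r}$ and $cK^{1-1/r}/S$, respectively.

Both pools satisfy $\log N\le C_1K\log S$ for an absolute constant $C_1\ge1$. Put $\beta=1/(C_1\log S)$. Add a zero source with training and test weight $1-\beta$. Spread the remaining training weight uniformly, and multiply the hard test weights by $\beta$. The divergence is now at most $\beta\log N\le K$, while all answers and errors are multiplied by $\beta$. The rescaling $\ell\mapsto(GR/4)\,\ell(\cdot/R)$ gives the terms involving $G$.

For the term $\delta RS^{-1/r}$, let the pool consist of the zero source. Take $\varrho$ to be the test loss of Lemma 3 with $k=1$ and $b=S+1$, rescaled in the same way with $\delta$ in place of $G$. The larger of two lower bounds is at least half their sum, which proves the theorem. ∎

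For Remark 4, use Lemma 3 with $k=1$ and $b=S+1$. Add a zero source with training weight $1$ and test weight $e^{-K}$. Then $\mathrm{KL}(p\|q)=K$, and the hard loss keeps test weight $1-e^{-K}\ge1/2$.

## Appendix E: Proof of Theorem 3

For each set $J$ of $k$ sources, let $\mathcal C_J$ be the polytope of probability vectors supported in $J$ that reproduce all answers so far. Give $J$ the score $2^{\dim\mathcal C_J}$, or zero if $\mathcal C_J$ is empty. The total score starts at no more than $(2eN/k)^k$. It is always at least one, because some $\mathcal C_J$ contains $q$.

Say that $J$ *votes* for an answer at $w$ if $\mathcal C_J$ is nonempty and all its members give that answer. Answers are affine in the weights. If $J$ did not vote for the answer received, then $\mathcal C_J$ loses a dimension or becomes empty, and its score at least halves. Thus an answer whose voters hold at most half the total score multiplies that total by at most $3/4$.

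If some $w\in\mathcal W$ has no answer with a strict majority of the score, query it.

Otherwise, let $(\bar F(w),\bar g(w))$ be the majority answer at each $w\in\mathcal W$. Any two strict majorities share a voter. So, for any two points $w,w'$, a single mixture reproduces both majority answers. Therefore
$$|\bar F(w')-\bar F(w)-\langle\bar g(w),w'-w\rangle|\le\max_n|B_n(w',w)|=o(\|w'-w\|)$$
as $w'\to w$, since there are finitely many differentiable sources.

It follows that $\bar F$ is continuous and has a minimizer $\hat w$ on $\mathcal W$. Differentiating along segments gives $\langle\bar g(\hat w),w-\hat w\rangle\ge0$ for all $w\in\mathcal W$. Query $\hat w$. If the majority answer arrives, then $\nabla F(\hat w)=\bar g(\hat w)$ and the scheme stops.

Every round that does not stop the scheme multiplies the total score by at most $3/4$. Since $1/\log(4/3)<4$, part (i) follows.

Part (ii) is Lemma 3 with $b=1$, with the pool padded by zero sources. Part (iii) is Lemma 4 with $b=1$ and $M=N$. ∎
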